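\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\sG}{\mathsf G}
\newcommand{\tp}{\mathrm{top}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{High-Confidence Identification of Global Dynamics\\ from a Single Orbit}
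\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batko, Gameiro, Hung, Kalies, Mischaikow and Vieira showed that a Gaussian process (GP) surrogate gives arbitrarily thin, high-confidence combinatorial enclosures of an unknown map, if the map is evaluated at enough independent, uniformly distributed points. We prove that for the squared exponential kernel only the first point has to be random. The same conclusion holds, in every dimension, when the data is an initial segment of one exactly observed orbit. Nothing is assumed about the dynamics, and the enclosure certifies attracting blocks that the orbit never enters. The reason is that, almost surely, no nonzero entire function vanishes on the orbit. We obtain this by showing that every invariant analytic subvariety of the complexified sample path contains a periodic point. For Mat\'ern kernels the conclusion is false.
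\end{abstract}

\section{Introduction}
\label{sec:intro}

We show that the global dynamics of an unknown map can be characterized, with probability guarantees, from one of its orbits. Let $X\subset\R^d$ be compact, let $f$ be a sample path of a GP, and consider the data
\[
\cT_N=\big((x_n,f(x_n))\big)_{n=1}^N .
\]
We call the $x_n$ the \emph{sites}. The aim is to construct from $\cT_N$ a set $\tilde G\subset X\times\R^d$ that has small fibers and, with high probability, contains the graph $\sG(f)=\{(x,f(x))\mid x\in X\}$. From such a set one computes Morse graphs and Conley indices that are valid for $f$.

This framework is due to Batko et al.\ \cite{BGHKMV}; see \cite{Vieira} for an application to robotics. Their main result \cite[Theorem 4.1]{BGHKMV} concerns noise-free data, kernels with four derivatives, and i.i.d.\ uniform sites. It says that, for any $\alpha,\delta>0$, enough data and a fine enough cell complex give fibers of diameter less than $\alpha$ with confidence greater than $1-\delta$. The proof rests on the fact that the sites become dense in $X$. This requires an experimenter who can restart the system everywhere in phase space. A system that can only be watched supplies an orbit, and an orbit usually settles on an attractor and misses most of $X$.

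We work under either of the following assumptions. The first contains the sampling model of \cite{BGHKMV}. The second is the subject of this paper.

\begin{description}
\item[A1.] \emph{Independent sites.} The map $f\colon X\to\R^d$ is any GP with continuous sample paths. The sites are i.i.d.\ uniform on $X$ and independent of $f$.
\item[A2.] \emph{One orbit.} The map $f\colon\R^d\to\R^d$ is a GP whose components are independent, with constant means and squared exponential kernels. The point $x_1$ has a Lebesgue density and is independent of $f$, and $x_{n+1}=f(x_n)$.
\end{description}

Theorem~\ref{thm:main} gives the conclusion of \cite[Theorem 4.1]{BGHKMV} in both cases, with a sample size that does not depend on the cell complex, and adds almost sure convergence. The kernel in \textbf{A2} is the one used in the examples of \cite{BGHKMV}. Theorem~\ref{thm:unknown} covers the situation in which its parameters are unknown.

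The case \textbf{A1} is routine. Under \textbf{A2} everything depends on proving that no nonzero entire function vanishes on the orbit. For $d=1$ this only requires the orbit to be bounded and infinite. For $d\geq2$ the orbit could lie on an invariant analytic subvariety. Such subvarieties depend on $f$ and do not form a finite-dimensional family, so a direct transversality argument is not available. We exclude them in three steps.

\begin{description}
\item[Step 1.] Extend $f$ to $\C^d$, and show by a percolation estimate that the extension is expanding at infinity in a coarse sense (Section~\ref{sec:expansion}).
\item[Step 2.] Show that every invariant subvariety of such a map contains a periodic point, possibly a complex one (Section~\ref{sec:varieties}).
\item[Step 3.] Show that all periodic points are nonresonant (Section~\ref{sec:bounds}). There are then only countably many irreducible periodic subvarieties, and a random orbit misses all the proper ones.
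\end{description}

It is natural to ask how much of this follows from known results. Uniform error bounds for GP regression, such as \cite{WTW,LUH,WSH}, give rates when the sites fill the domain or the predictive variance is known to decay. For the squared exponential kernel it suffices that the sites be dense in a subregion \cite{KO}. An orbit need not be dense in any open set. Nonparametric results for one trajectory such as \cite{ZSM} concern systems driven by noise.

The closest work on deterministic trajectories is that of Shumaylov et al.\ \cite{SZSKHS}. They reduce the identifiability of a real analytic vector field to the statement that a trajectory is a set of uniqueness. They prove this statement when there is a chaotic attractor of Hausdorff dimension greater than $d-1$, and for almost every approaching trajectory when the dimension exceeds $d-2$. They also show that invariant analytic sets are the obstruction. Boull\'e, Halikias, Otto and Townsend \cite{BHOT} prove a zero--one law for dictionary models: if one experiment identifies the coefficients, then almost every experiment does. Our result is about maps and entire functions, a smaller class of functions than that of \cite{SZSKHS}. In this setting it shows that the obstruction has probability zero, with no hypothesis on the attractor and without assuming that an informative orbit exists.

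Some ideas are borrowed. The use of a fixed point with multiplicatively independent eigenvalues to obtain Zariski dense orbits is due to Amerik, Bogomolov and Rovinsky \cite{ABR}. The algebraic analogue of Theorem~\ref{thm:unique} is Fakhruddin's theorem on generic endomorphisms of projective space \cite{Fak}. Detecting periodic points by traces of holomorphic transfer operators goes back to Ruelle \cite{Ruelle}. Section~\ref{sec:expansion} is a Peierls argument, and the martingale argument of Section~\ref{sec:GP} is in the manner of Bect, Bachoc and Ginsbourger \cite{BBG}.

\section{Gaussian Process Surrogates along an Orbit}
\label{sec:GP}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_X$ for the supremum norm on $X$. Under either assumption, $x_{n+1}$ is a function of $\cT_n$ and of randomness independent of $f$. Conditioning on one observation at a time shows that the law of $f$ given $\cT_N$ is the GP given by the usual kriging formulas, as if the sites had been fixed in advance \cite[Section 2.3]{BBG}. This GP is the \emph{surrogate} $g_N$, and we denote its mean by $\mu_N$. Fix $\delta\in(0,1)$ and set
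\begin{equation}
\label{eq:radius}
r_N:=\min\big\{r\geq0\ \big|\ \PP(\|g_N-\mu_N\|_X\leq r\mid\cT_N)\geq1-\delta/2\big\},
\qquad e_N:=\|f-\mu_N\|_X .
\end{equation}
The radius $r_N$ is determined by the covariance and the sites.

A set is a \emph{set of uniqueness} for a vector space of functions if the only member of the space that vanishes on it is $0$.

\begin{lem}
\label{lem:martingale}
Let the components of the GP $f$ take values in $C(X)$, or in the space of entire functions. If the sites almost surely form a set of uniqueness for that space, then $e_N\to0$ and $r_N\to0$ almost surely.
\end{lem}

\begin{proof}
Let $\mathcal S$ be the $\sigma$-algebra generated by all the data, and let $f'$ be a conditionally independent copy of $f$ given $\mathcal S$. Then $f$ and $f'$ agree at every site, so $f=f'$ almost surely. Hence the conditional law is a point mass and $\EE[f\mid\mathcal S]=f$.

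By Fernique's theorem $\EE\|f\|_X^2<\infty$. The martingale convergence theorem in $C(X;\R^d)$ gives $e_N\to0$, and Doob's inequality shows that $\sup_Ne_N$ is integrable. By Markov's inequality $r_N\leq(2/\delta)\EE[e_N\mid\cT_N]$. Therefore, for every $M$,
\[
\limsup_{N}r_N\leq\tfrac2\delta\,\EE\big[\sup\nolimits_{n\geq M}e_n\ \big|\ \mathcal S\big],
\]
and the right side tends to $0$ as $M\to\infty$.
\end{proof}

Assumption \textbf{A2} means that $f_\ell=\beta_\ell+\sigma_\ell W_\ell$ for $\ell=1,\dots,d$. Here $\beta_\ell\in\R$, $\sigma_\ell>0$, and the $W_\ell$ are independent centered GPs with
\begin{equation}
\label{eq:kernel}
\EE\,W_\ell(z)W_\ell(z')=\exp\big(-(z-z')^TA_\ell(z-z')\big)
\end{equation}
for arbitrary real positive definite matrices $A_\ell$. With independent standard normal $\zeta_{\ell,\gamma}$ we may write
\[
W_\ell(z)=e^{-z^TA_\ell z}\sum_{\gamma\in\N^d}\zeta_{\ell,\gamma}\frac{\big((2A_\ell)^{1/2}z\big)^\gamma}{\sqrt{\gamma!}} .
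\]
Thus $f$ extends almost surely to an entire map $f\colon\C^d\to\C^d$ with $f(\bar z)=\overline{f(z)}$, and \eqref{eq:kernel} holds for complex $z,z'$.

By stationarity, the suprema of $\|f\|$ over the unit cubes of $\R^d$ have a common Gaussian tail. The Borel--Cantelli lemma gives $\|f(x)\|=o(\|x\|)$ as $x\to\infty$ in $\R^d$. Hence, almost surely, \emph{every real orbit is bounded}.

\section{Invariant Subvarieties and Periodic Points}
\label{sec:varieties}

This section is deterministic. A \emph{subvariety} is a nonempty closed analytic subset of $\C^d$. Fix a metric $\rho$ on $\C^d$ that induces the usual topology and has compact closed balls. Given an entire map $h\colon\C^d\to\C^d$, call $U\subset\C^d$ \emph{admissible} if every connected subset of $h^{-1}(U)$ has $\rho$-diameter at most $1$. We say that $h$ is \emph{expanding at infinity} if
\begin{description}
\item[E1.] every point has an admissible open neighborhood, and
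\item[E2.] there is a compact set $C_h$ such that every closed $\rho$-ball of radius $4$ with center outside $C_h$ is admissible.
\end{description}
Compact analytic subsets of $\C^d$ are finite, so \textbf{E1} implies that $h$ has discrete fibers. In particular $h$ is open.

A periodic point $p$ of minimal period $n$ is \emph{nonresonant} if the eigenvalues $\lambda=(\lambda_1,\dots,\lambda_d)$ of $Dh^n(p)$ satisfy $\lambda^\gamma\neq\lambda^{\gamma'}$ for all distinct $\gamma,\gamma'\in\N^d$. The same then holds with $n$ replaced by any multiple.

\begin{thm}
\label{thm:deterministic}
Let $h$ be expanding at infinity, with all periodic points nonresonant. There is a countable union of proper subvarieties such that every bounded forward orbit starting outside this union is a set of uniqueness for entire functions.
\end{thm}

The proof uses the following standard facts \cite{GR1,GR2}. Let $V$ be an irreducible subvariety of positive dimension, and let $h$ be an entire map with discrete fibers such that $h(V)\subset V$.
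\begin{enumerate}
\item[(i)] The normalization $\pi\colon Y\to V$ is proper and surjective with finite fibers. The space $Y$ is normal, connected and locally connected. Each of its points has arbitrarily small neighborhoods that are finite branched coverings of a ball.
\item[(ii)] Since $h$ has discrete fibers, the preimage under $h\circ\pi$ of the singular set of $V$ is nowhere dense. Hence $h$ lifts to a holomorphic map $F\colon Y\to Y$ with $\pi\circ F=h\circ\pi$. The lift has discrete fibers and is therefore open.
\item[(iii)] Call a nonempty connected open subset of $Y$ a \emph{domain}. If $D$ is a domain, $D'\neq\emptyset$ is open, and $F\colon D'\to D$ is proper, then this map is a branched covering of finite degree. Summing a holomorphic function over its fibers, with multiplicity, gives a holomorphic function on $D$.
\item[(iv)] If finitely many entire functions have no common zero on $V$, then some combination of them with entire coefficients equals $1$ on $V$. This is a consequence of Cartan's Theorem B.
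\end{enumerate}

The first lemma concerns polynomial-like restrictions. On holomorphically contractible domains their periodic points are counted in \cite[Section 3.5]{DS}. Here we know neither the topology nor the singularities of $V$.

\begin{lem}
\label{lem:trace}
Suppose that $D\subset Y$ is a domain, $D'\Subset D$ is open and nonempty, and $F\colon D'\to D$ is proper. Then $h$ has a periodic point in $V$.
\end{lem}

\begin{proof}
Let $q\geq1$ be the degree of $F\colon D'\to D$. On the space $\cO(D)$ of holomorphic functions define
\[
(T\varphi)(y):=\sum_{y'\in D',\ F(y')=y}\varphi(y'),
\]
with multiplicities. Then $T1=q$ and $\sup_D|T\varphi|\leq q\sup_{D'}|\varphi|$.

We realize $T$ as a trace class operator. Choose open sets $D'=D_0\Subset D_1\Subset D_2\Subset D_3\Subset D$. For $i=1,2,3$ there is a finite measure $m_i$ on $D_i$ with
\begin{equation}
\label{eq:submean}
\sup_{D_{i-1}}|\varphi|\leq C\|\varphi\|_{L^2(m_i)}\qquad(\varphi\in\cO(D)).
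\end{equation}
Indeed, for a branched covering of a ball the sum of $|\varphi|^2$ over the fibers is plurisubharmonic, so it obeys the submean inequality. Cover $\overline{D_{i-1}}$ by the preimages of the half-radius balls under finitely many such coverings defined inside $D_i$, and let $m_i$ be the sum of the pullbacks of Lebesgue measure.

Let $\cH_i$ be the closure of $\cO(D)$ in $L^2(m_i)$. If $(\varphi_j)\subset\cO(D)$ is an orthonormal basis of $\cH_{i+1}$, then $\sum_j|\varphi_j|^2\leq C^2$ on $D_i$ by \eqref{eq:submean}. So the identity of $\cO(D)$ induces Hilbert--Schmidt maps $\cH_3\to\cH_2\to\cH_1$. Also $T\colon\cH_1\to\cH_3$ is bounded, by \eqref{eq:submean} with $i=1$. Hence $T$ extends to a trace class operator on $\cH_1$.

For $a\in\cO(Y)$, multiplication by $a$ is a bounded operator $M_a$ on $\cH_1$, and $TM_{a\circ F}=M_aT$. Let $u_1,\dots,u_d$ be the components of $\pi$. Suppose that $h^n$ has no fixed point in $V$. By (iv) there are $a_i\in\cO(Y)$ with $\sum_ia_i\,(u_i-u_i\circ F^n)=1$. Then
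\[
T^n=\sum_{i=1}^d\big((T^nM_{a_i})M_{u_i}-M_{u_i}(T^nM_{a_i})\big),
\]
so $\tr T^n=0$. If this held for all $n\geq1$, the Fredholm determinant $\det(I-tT)$ would be identically $1$, because it is entire and equals $\exp(-\sum_nt^n\tr T^n/n)$ for small $t$. But it vanishes at $t=1/q$.
\end{proof}

\begin{lem}
\label{lem:periodic}
If $h$ is expanding at infinity and $V$ is an irreducible subvariety with $h(V)\subset V$, then $V$ contains a periodic point of $h$.
\end{lem}

\begin{proof}
We may assume $\dim V>0$. The \emph{size} of a subset of $Y$ is the $\rho$-diameter of its image under $\pi$. Sets of finite size are relatively compact. A domain is \emph{small} if its size is at most $1$. A domain $U$ is \emph{liftable} if every component $U'$ of $F^{-1}(U)$ is small. In that case $U'$ is relatively compact in $Y$ and closed in $F^{-1}(U)$, so $F\colon U'\to U$ is proper. Since it is also open, it is onto.

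Let $K:=\pi^{-1}(C_h)$, a compact set. By \textbf{E1} every point has a liftable neighborhood. By \textbf{E2} every domain of size at most $4$ that contains a point outside $K$ is liftable.

A \emph{chain} of length $n$ from $a$ to $b$ consists of points $a=a_0,\dots,a_n=b$ and domains $U_i\ni a_{i-1},a_i$. Let $\chi(a,b)$ be the least length of a chain of small domains from $a$ to $b$. It is finite because $Y$ is connected, and it is a metric in which compact sets are bounded. For an integer $L\geq1$, a closed $\chi$-ball of radius $L$ is a relatively compact domain, and its closure in $Y$ lies in the concentric ball of radius $L+1$.

We claim that there is a constant $c$ such that
\begin{equation}
\label{eq:contract}
\text{for all }a',b\in Y\text{ there is }b'\in F^{-1}(b)\text{ with }\chi(a',b')\leq\tfrac14\chi(F(a'),b)+c .
\end{equation}
By compactness of $K$ and connectedness of $Y$, any two points of $K$ are joined by a chain of liftable domains of length at most some $c_0$. Take a shortest chain of small domains from $F(a')$ to $b$, of length $n$. If some $a_i$ lie in $K$, replace the part between the first and the last of them by at most $c_0$ liftable domains. Each remaining $U_i$ contains a point outside $K$. Merge these in consecutive groups of at most four; the unions are liftable. We obtain a chain of at most $n/4+2+c_0$ liftable domains. Lift them one after another, starting at $a'$. Each lift is small and maps onto the domain below it, which proves \eqref{eq:contract}. In particular $F$ is onto.

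Fix $o\in Y$. There are two cases.

\emph{Case 1: $F^{-1}(o)$ lies in a $\chi$-ball of finite radius $r$ about $o$.} Taking $b=o$ in \eqref{eq:contract} gives $\chi(a',o)\leq\frac14\chi(F(a'),o)+c+r$ for all $a'$. If $D$ is a sufficiently large $\chi$-ball about $o$, then $D':=F^{-1}(D)\Subset D$. The map $F\colon D'\to D$ is proper, and Lemma~\ref{lem:trace} applies.

\emph{Case 2: $F^{-1}(o)$ is $\chi$-unbounded.} Choose $o'\in F^{-1}(o)$ with $L:=\chi(o,o')$ so large that $L\geq8c$ and $\chi(o,\cdot)<L/2$ on $K$. The set $E:=\{\chi(o',\cdot)\leq L/2\}$ is relatively compact and disjoint from $K$. By \eqref{eq:contract} with $a'=o'$, each $b\in E$ has a preimage $b'$ with $\chi(o',b')\leq3L/8+c\leq L/2$. Hence there is a sequence $(b_j)$ in $E$ with $F(b_{j+1})=b_j$.

Let $b\in Y$ be the limit of a subsequence, and let $D$ be the component of $\{y\mid\rho(\pi y,\pi b)<2\}$ that contains $b$. Choose $n<m$ with $b_n,b_m\in D$ and $\rho(\pi b_m,\pi b)<1$. The domain $D^{(n)}:=D$ is liftable, because it has size at most $4$ and contains $b_n\notin K$. Inductively let $D^{(j+1)}$ be the component of $F^{-1}(D^{(j)})$ that contains $b_{j+1}$. It is small and contains a point outside $K$, so it is again liftable. Thus $F^{m-n}\colon D^{(m)}\to D$ is proper. The closure of $D^{(m)}$ is compact and connected, has size at most $1$, and contains $b_m$, so it lies in $D$. Now apply Lemma~\ref{lem:trace} to $h^{m-n}$.
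\end{proof}

\begin{lem}
\label{lem:compose}
If $h_1$ and $h_2$ are expanding at infinity, then so is $h_1\circ h_2$.
\end{lem}

\begin{proof}
Let $\Gamma$ be connected. For \textbf{E2}, let $w\notin C_{h_1}$ have $\rho$-distance more than $4$ from $h_1(C_{h_2})$, and suppose that $h_1(h_2(\Gamma))$ lies within distance $4$ of $w$. Then $h_2(\Gamma)$ has $\rho$-diameter at most $1$ and misses $C_{h_2}$. So $\Gamma$ has $\rho$-diameter at most $1$.

For \textbf{E1}, fix $w$. Cover the finite set $h_1^{-1}(w)\cap C_{h_2}$ by disjoint open sets $U_i$ that are admissible for $h_2$. Let $U$ be a neighborhood of $w$ that is admissible for $h_1$ and misses the compact set $h_1(C_{h_2}\setminus\bigcup_iU_i)$. If $h_1(h_2(\Gamma))\subset U$, then $h_2(\Gamma)$ has $\rho$-diameter at most $1$. Either it contains a point outside $C_{h_2}$, or it lies in a single $U_i$. In both cases it is admissible for $h_2$.
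\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deterministic}]
Call an irreducible subvariety $V$ \emph{periodic} if $h^k(V)\subset V$ for some $k\geq1$. We first show that there are only countably many. By Lemmas~\ref{lem:periodic} and~\ref{lem:compose} there are $p\in V$ and $n\geq1$ with $h^n(p)=p$ and $h^n(V)\subset V$. Fixed points of $h^n$ are isolated, because $1$ is not an eigenvalue. So there are countably many pairs $(p,n)$, and we fix one.

By nonresonance and Poincar\'e's formal linearization, there are formal coordinates $u_1,\dots,u_d$ at $p$ with $u_i\circ h^n=\lambda_iu_i$. Let $I\subset\cO_p$ be the ideal of the germ of $V$. Let $\hat I$ be the ideal it generates in $\C[[u]]$, and let $\mathfrak m$ be the maximal ideal of this ring. Composition with $h^n$ preserves $\hat I$. On $\C[[u]]/\mathfrak m^j$ it is diagonal in the basis of monomials, with distinct eigenvalues. Hence every monomial occurring in an element of $\hat I$ belongs to $\bigcap_j(\hat I+\mathfrak m^j)$, which equals $\hat I$ by Krull's intersection theorem. By Dickson's lemma $\hat I$ is generated by finitely many monomials, so there are countably many possibilities for $\hat I$. Finally, $I=\hat I\cap\cO_p$, and an irreducible subvariety is determined by its germ at any of its points.

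Now suppose that a nonzero entire function vanishes on the bounded orbit of $x$. The common zero set $S$ of all entire functions vanishing on the orbit is a proper subvariety, and $h(S)\subset S$. Let $V_0$ be an irreducible component of $S$ that contains $x$. By irreducibility we can choose components $V_1,V_2,\dots$ of $S$ with $h(V_j)\subset V_{j+1}$. Each $V_j$ contains $h^j(x)$, and only finitely many components meet a bounded set. Hence some $V_j$ is periodic. So $x$ lies in one of the countably many sets $h^{-j}(V)$ with $V\neq\C^d$ periodic. These analytic sets are proper because $h$ is open.
\end{proof}

\section{Probabilistic Bounds from One Orbit}
\label{sec:bounds}

As in \cite{BGHKMV}, $X$ is a compact regular CW complex indexed by a finite cell complex $\cX$ whose maximal cells, collected in $\cX^\tp$, have dimension $d$. The closed cell indexed by $\xi$ is $|\xi|$, and $\diam\cX:=\max_\xi\diam|\xi|$. Write $B(y,r)$ for a closed Euclidean ball. For $\xi\in\cX^\tp$ define
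\[
Q(\xi):=\bigcap_{v\text{ vertex of }\xi}B\big(\mu_N(v),\,r_N+\diam\mu_N(|\xi|)\big),
\qquad
\cF(\xi):=\{\xi'\in\cX^\tp\mid|\xi'|\cap Q(\xi)\neq\emptyset\},
\]
and
\begin{equation}
\label{eq:G}
G:=\bigcup_{\xi\in\cX^\tp}|\xi|\times|\cF(\xi)|,\qquad
\tilde G:=G\cup\bigcup_{\xi\in\cX^\tp}|\xi|\times Q(\xi).
\end{equation}
Let $\tilde G_x:=\{y\mid(x,y)\in\tilde G\}$. This is the construction of \cite[Section 4]{BGHKMV} with two changes. The radius $r_N$ replaces the pointwise confidence ellipsoids, and the oscillation of the known function $\mu_N$ replaces a Lipschitz bound for $f$.

\begin{thm}
\label{thm:main}
Let $d\geq1$ and $\delta\in(0,1)$, and assume \textbf{A1} or \textbf{A2}.
\begin{enumerate}
\item[(a)] For every $N$ and every $\cX$, almost surely $\PP(\sG(f)\subset\tilde G\mid\cT_N)>1-\delta$.
\item[(b)] Almost surely, $\sup_{(x,y)\in\tilde G}\|y-f(x)\|\to0$ as $N\to\infty$ and $\diam\cX\to0$, with no relation required between the two limits.
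\item[(c)] For every $\alpha>0$ there are $\varepsilon_0>0$ and $n_0\in\N$ such that, whenever $N>n_0$ and $\diam\cX<\varepsilon_0$,
\begin{equation}
\label{eq:main}
\PP\Big(\sup_{x\in X}\diam\tilde G_x<\alpha\Big)>1-\delta
\quad\text{and}\quad
\PP\big(\sG(f)\subset\tilde G\big)>1-\delta .
\end{equation}
\end{enumerate}
\end{thm}

\begin{rem}
Given the data, $f$ and $g_N$ have the same law, so \eqref{eq:main} is the conclusion of \cite[Theorem 4.1]{BGHKMV}. Since (a) is conditional on the data, it remains valid if one watches the orbit until the enclosure is thin enough and then stops. Under \textbf{A2} the orbit is allowed to leave $X$.
\end{rem}

Theorem~\ref{thm:main} has two consequences for the dynamics. Both hold almost surely on the event $f(X)\subset\Int X$.
\begin{enumerate}
\item For large $N$ and fine $\cX$ we have $\tilde G=G\subset X\times X$, by (b). This is the condition under which \cite[Remark 4.2]{BGHKMV} assigns the confidence level $1-\delta$ to the dynamics computed from $\cF$.
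\item Every attracting block is eventually certified. Let $A\subset X$ be compact with $f(A)\subset\Int A$, and let $\cA$ be the set of top cells that meet $A$. For $\xi\in\cA$ and $x\in|\xi|\cap A$ we have $|\cF(\xi)|\subset\tilde G_x$. So (b) gives $|\cF(\cA)|\subset\Int A$, and hence $\cF(\cA)\subset\cA$, for large $N$ and fine $\cX$.
\end{enumerate}

Theorem~\ref{thm:main} treats the parameters of the GP as known. In \cite{BGHKMV} they are fitted by maximum likelihood, but the convergence proof uses constants that belong to a fixed kernel. We do not analyze maximum likelihood. Instead we show that one surrogate serves for all parameter values.

\begin{thm}
\label{thm:unknown}
Assume \textbf{A2}, with unknown $\beta_\ell$, $\sigma_\ell$ and $A_\ell$. Compute $g_N$, $\mu_N$, $r_N$ and $\tilde G$ from the centered GP with independent components and covariance
\[
k_*(x,x'):=\sum_{\gamma\in\N^d}\frac{x^\gamma(x')^\gamma}{\sqrt{\gamma!}} .
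\]
Almost surely, $\sG(f)\subset\tilde G$ for all sufficiently large $N$ and all $\cX$. Parts (b) and (c) of Theorem~\ref{thm:main} hold, with $\varepsilon_0$ and $n_0$ depending on the true parameters.
\end{thm}

Both theorems rest on the following one.

\begin{thm}
\label{thm:unique}
Under \textbf{A2}, the orbit $\{x_n\mid n\geq1\}$ is almost surely a set of uniqueness for entire functions on $\C^d$.
\end{thm}

To prove it we verify the two hypotheses of Theorem~\ref{thm:deterministic}. The proof of the first is given in Section~\ref{sec:expansion}.

\begin{prop}
\label{prop:expanding}
Under \textbf{A2}, there is almost surely a metric $\rho$ for which $f\colon\C^d\to\C^d$ is expanding at infinity.
\end{prop}

\begin{lem}
\label{lem:nonresonant}
Under \textbf{A2}, almost surely every periodic point of $f$ in $\C^d$ is nonresonant.
\end{lem}

\begin{proof}
Let $p_0,\dots,p_{n-1}$ be an orbit of minimal period $n$. Its complex conjugate is also a periodic orbit, so one of the following holds.
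\begin{enumerate}
\item The orbit is real. Put $\mathbb K=\R$, $m=n$ and $p_m=p_0$.
\item The orbit is disjoint from its conjugate. Put $\mathbb K=\C$, $m=n$ and $p_m=p_0$.
\item We have $n=2m$ and $p_m=\bar p_0$. Put $\mathbb K=\C$.
\end{enumerate}
Fix $n$ and the type. The tuple $u=(p_0,\dots,p_{m-1})$ ranges over the open set $\Omega\subset(\mathbb K^d)^m$ on which these points, together with their conjugates if $\mathbb K=\C$, are distinct. With $p_m$ defined from $p_0$ as above, consider the smooth Gaussian field
\[
\Phi(u):=\Big(\big(f(p_j)-p_{j+1}\big)_{j<m},\ \big(Df(p_j)\big)_{j<m}\Big)\in(\mathbb K^d)^m\times(\mathbb K^{d\times d})^m .
\]

The vector $\Phi(u)$ is nondegenerate. Indeed, a nonzero real linear functional of $\Phi(u)-\EE\Phi(u)$ has the form $\sum_{\ell,z}(P_{\ell,z}(\partial)W_\ell)(z)$. Here $z$ runs over the distinct points among the $p_j$ and $\bar p_j$, and the polynomials $P_{\ell,z}$ are not all zero. Its variance is
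\[
\sum_\ell\int_{\R^d}\Big|\sum_zP_{\ell,z}(it)\,e^{it^Tz}\Big|^2d\nu_\ell(t),
\]
where $\nu_\ell$ is the centered normal law with covariance $2A_\ell$. This is positive, because exponentials with distinct frequencies are linearly independent over the polynomials. By continuity, the density of $\Phi(u)$ is bounded uniformly for $u$ in a compact subset of $\Omega$.

Let $M=Df(p_{m-1})\cdots Df(p_0)$. On a periodic orbit, $Df^n(p_0)$ equals $M$ in types 1 and 2, and $\bar MM$ in type 3. Fix $\gamma\neq\gamma'$. The product of $\lambda^\gamma-\lambda^{\gamma'}$ over all orderings of the eigenvalues is a polynomial in the entries of this matrix. Its vanishing defines a real algebraic set $S\subset(\mathbb K^{d\times d})^m$. If one factor of $M$ is a diagonal matrix of distinct primes and the others are the identity, the product is not zero. So $S$ is closed and Lebesgue null.

It remains to show that almost surely $\Phi$ misses $\{0\}\times S$; this is the argument of Bulinskaya's lemma. Fix a closed cube in $\Omega$ and $L>0$, and let $q=\dim_\R\Omega$. Suppose that on this cube $\Phi$ is bounded by $L$, is $L$-Lipschitz, and meets $\{0\}\times S$. Then at one of the $O(\epsilon^{-q})$ points of a fixed $\epsilon$-net, $\Phi$ is within $L\epsilon$ of $\{0\}\times S_L$, where $S_L$ is the part of $S$ of norm at most $L$. Since $S_L$ is compact and null, this has probability $o(\epsilon^q)$ at each point, uniformly. Let $\epsilon\to0$, and take the union over countably many cubes and choices of $L$, $\gamma$, $\gamma'$, $n$ and the type.
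\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
By Proposition~\ref{prop:expanding} and Lemma~\ref{lem:nonresonant}, Theorem~\ref{thm:deterministic} applies to almost every $f$. Real orbits are bounded, and a proper subvariety meets $\R^d$ in a Lebesgue null set. Hence, for almost every $f$, the orbit of Lebesgue almost every real point is a set of uniqueness. The sequences on which some nonzero entire function vanishes form the projection of a Borel set, so they form a universally measurable set. Since $x_1$ has a density and is independent of $f$, Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $x\in|\xi|$, then $B(\mu_N(x),r_N)\subset Q(\xi)$. Therefore, for every $\cX$,
\begin{equation}
\label{eq:cover}
e_N\leq r_N\quad\Longrightarrow\quad\sG(f)\subset\tilde G .
\end{equation}
Together with \eqref{eq:radius} this gives (a).

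Let $\varepsilon=\diam\cX$ and let $\omega_f$ be the modulus of continuity of $f$ on $X$. Then $\diam\mu_N(|\xi|)\leq\omega_f(\varepsilon)+2e_N$. For $x\in|\xi|$, each point of $Q(\xi)\cup|\cF(\xi)|$ is within $r_N+2\diam\mu_N(|\xi|)+\varepsilon$ of $\mu_N(x)$. Hence
\begin{equation}
\label{eq:width}
\sup_{(x,y)\in\tilde G}\|y-f(x)\|\leq(r_N+5e_N)+(2\omega_f(\varepsilon)+\varepsilon).
\end{equation}
Under \textbf{A1} the sites are almost surely dense in $X$, because $X$ is the closure of its interior. Under \textbf{A2} we have Theorem~\ref{thm:unique}. In both cases Lemma~\ref{lem:martingale} shows that the first bracket, which does not depend on $\cX$, tends to $0$ almost surely. The second bracket does not depend on $N$ and tends to $0$ with $\varepsilon$. This proves (b).

For (c), choose $n_0$ and $\varepsilon_0$ so that, with probability greater than $1-\delta$, both brackets are less than $\alpha/4$ for all $N>n_0$ and $\varepsilon<\varepsilon_0$. This gives the first inequality in \eqref{eq:main}, and (a) gives the second.
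\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
The reproducing kernel Hilbert space $\cH_*$ of $k_*$ consists of the real series $\sum c_\gamma x^\gamma$ with $\sum c_\gamma^2\sqrt{\gamma!}<\infty$. Its elements are entire, and so are the sample paths of a GP with covariance $k_*$.

By \eqref{eq:kernel} we have $\EE|W_\ell(z)|^2\leq e^{C\|z\|^2}$. Cauchy's formula on the torus with radii $\sqrt{\gamma_i}$ shows that the Taylor coefficients of $W_\ell$ satisfy $\EE c_\gamma^2\leq e^{C|\gamma|}/\gamma!$. Hence $\EE\|W_\ell\|_{\cH_*}^2<\infty$, and $f\in\cH_*^d$ almost surely.

Each component of $\mu_N$ is the orthogonal projection of $f_\ell$ onto the span of the $k_*(x_n,\cdot)$ with $n\leq N$. By Theorem~\ref{thm:unique} the union of these spans is dense, so $t_N:=\|f-\mu_N\|_{\cH_*^d}\to0$. The predictive standard deviation $p_N(x)$ is the distance from $k_*(x,\cdot)$ to the $N$th span. The Cauchy--Schwarz inequality gives $e_N\leq t_N\sup_Xp_N$. Looking at one component at one point gives $r_N\geq c_\delta\sup_Xp_N$, where $c_\delta>0$ is a normal quantile. Thus almost surely $e_N\leq r_N$ for all large $N$.

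Finally, $r_N$ depends only on the sites. Freeze the sites and apply Lemma~\ref{lem:martingale} to a GP with covariance $k_*$; this gives $r_N\to0$. All assertions now follow from \eqref{eq:cover} and \eqref{eq:width}.
\end{proof}

\section{Examples}
\label{sec:examples}

The first example shows what Theorem~\ref{thm:main} gives away from the data. The other two show why its hypotheses are needed. We use that GPs with squared exponential or Mat\'ern kernels have full support in $C(X)$, since their reproducing kernel Hilbert spaces are dense there.

\paragraph{Bistability seen from one basin}
Let $X=[-1,1]^d$, and write $x^{(1)}$ for the first coordinate of $x$. Put
\[
f_0(x)=\big(0.6\arctan(4x^{(1)}),0,\dots,0\big),\qquad X_\pm=\{x\in X\mid\pm x^{(1)}\geq1/4\}.
\]
Assume \textbf{A2} with $x_1$ uniform on $X$. With positive probability $\|f-f_0\|_X<0.1$ and $x_1\in X_+$. On this event $f(X)\subset\Int X$, both $X_+$ and $X_-$ are attracting blocks, and every site lies in $X_+$. Nevertheless, almost surely on this event, $\cF$ eventually certifies both blocks, and hence bistability.

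\paragraph{Mat\'ern kernels}
Replace the kernels in \textbf{A2} by Mat\'ern kernels of any smoothness, with $x_1$ uniform on $X$. Then no measurable rule $\cT_N\mapsto\tilde G$ satisfies Theorem~\ref{thm:main}(c) for $\alpha=1$ and small $\delta$.

To see this, take disjoint closed balls $B,B'\subset\Int X$. The event $\cE=\{f(X)\subset B,\ x_1\notin B'\}$ has positive probability. Let $\varphi\colon\R^d\to\R^d$ be smooth and supported in $B'$, with $\|\varphi\|_X=1$. Its Cameron--Martin norm $b$ is finite. On $\cE$ the maps $f$ and $f+\varphi$ produce the same data, and a set whose fibers have diameter less than $1$ cannot contain both graphs. Suppose that the rule fails for $f$ with probability $p$, where failure means that the graph is missed or some fiber has diameter at least $1$. By the Cameron--Martin formula and the Cauchy--Schwarz inequality, it fails for $f+\varphi$ with probability at most $e^{b^2/2}\sqrt p$. Hence $\PP(\cE)\leq p+e^{b^2/2}\sqrt p$, and $p$ is bounded below independently of $N$.

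\paragraph{A resonant map}
For $d\geq2$, every orbit of $x\mapsto x/2$ lies on a line. So Theorem~\ref{thm:unique} does not follow from analyticity of $f$ and randomness of $x_1$ alone.

\section{Expansion at Infinity for the Sample Paths of Section~\ref{sec:GP}}
\label{sec:expansion}

We now prove Proposition~\ref{prop:expanding}. Far from $\R^d$ the map $f$ is typically very large and varies quickly. Near $\R^d$ it is of order one, and we must show that preimages of small balls do not percolate. One estimate treats both regions. For $\eta\in(0,1]$ and $w\in\C^d$ put
\[
\Lambda_w:=\{z\in\C^d\mid\|f(z)-w\|\leq\eta\log^2(e+\|w\|)\}.
\]
We show that for a suitable $\eta$ the connected subsets of all the $\Lambda_w$ have logarithmic diameter.

Constants $c,C>0$ depend on $d$ and the parameters of $f$, and may change from line to line. Let $\kappa>0$ be the least eigenvalue of the matrices $A_\ell$. For $z=x+iy$ set
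\[
s_\ell(z):=e^{2y^TA_\ell y},\qquad Z_\ell:=W_\ell/s_\ell,\qquad\tau(z):=\min(1,\|y\|).
\]
From \eqref{eq:kernel} and $\overline{W_\ell(z)}=W_\ell(\bar z)$ we obtain
\begin{equation}
\label{eq:cov}
\EE|Z_\ell(z)|^2=1,\qquad\EE\,Z_\ell(z)^2=s_\ell(z)^{-2},\qquad
\big|\EE\,Z_\ell(z)\overline{Z_\ell(z')}\big|\leq e^{-\kappa\|z-z'\|^2}.
\end{equation}
The values at $z$ and $\bar z$ determine each other, so we measure separation with the pseudometric
\[
d_*(z,z'):=\min\big(\|z-z'\|,\|z-\overline{z'}\|\big).
\]
Let $\LL=(\Z+i\Z)^d$, and let $K_a$ be the closed unit cube of $\C^d=\R^{2d}$ centered at $a\in\LL$. On each face of $K_a$, either one coordinate of $y$ is a half-integer or $y$ ranges over a unit cube of $\R^d$. Hence, with respect to surface measure,
\begin{equation}
\label{eq:integrable}
\int_{\partial K_a}\tau^{-(d-1/2)}\leq C\qquad(a\in\LL).
\end{equation}
Call a subset of $\LL$ \emph{separated} if distinct points of it have $d_*$-distance at least $\Delta$. The constant $\Delta>2(\sqrt{2d}+1)$ is fixed by the next lemma.

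\begin{lem}
\label{lem:smallball}
If $\Delta$ is large enough, then for every separated set $\{a_1,\dots,a_n\}$, all $z_j\in K_{a_j}\setminus\R^d$, all $t_j>0$ and all $w\in\C^d$,
\[
\PP\big(|f_\ell(z_j)-w_\ell|\leq t_js_\ell(z_j)\text{ for all }j,\ell\big)\leq\prod_{j=1}^nC\,t_j^{2d-1/2}\,\tau(z_j)^{-(d-1/2)} .
\]
\end{lem}

\begin{proof}
By \eqref{eq:cov}, $\re Z_\ell(z)$ and $\im Z_\ell(z)$ are independent with variances $(1\pm s_\ell(z)^{-2})/2$. Their standard deviations are thus at least $c$ and $c\tau(z)$, respectively. Normalize both to have variance $1$.

Each normalized variable is the integral of $Z_\ell$ against a complex measure of total variation at most $C$, supported within $d_*$-distance $3$ of $z$. For the real part, and for the imaginary part when $\|y\|\geq1$, use point masses at $z$ and $\bar z$. When $0<\|y\|<1$, use the residue formula
\[
\frac{\im W_\ell(z)}{\|y\|}=\frac1{2\pi i}\oint_{|\zeta|=2}\frac{W_\ell(x+\zeta y/\|y\|)}{\zeta^2+\|y\|^2}\,d\zeta ,
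\]
noting that $s_\ell$ is bounded on this contour.

It follows from \eqref{eq:cov} that normalized variables at $z_j$ and $z_{j'}$, $j\neq j'$, have correlation at most $C\exp(-\kappa\,d_*(a_j,a_{j'})^2/2)$ in absolute value. In the correlation matrix of all $2dn$ variables, the absolute off-diagonal row sums are therefore at most $C\sum_{a\in\LL,\,\|a\|\geq\Delta}e^{-\kappa\|a\|^2/2}$. For large $\Delta$ this is at most $1/2$. All eigenvalues are then at least $1/2$, so every subfamily of the variables has joint density at most $1$.

The event confines each normalized real part at $z_j$ to an interval of length $Ct_j$, and each normalized imaginary part to an interval of length $Ct_j/\tau(z_j)$. We use the latter constraint only when $t_j\leq\tau(z_j)$. The probability is then at most $\prod_jCt_j^d\min(1,t_j/\tau(z_j))^d$, and $\min(1,t)^d\leq t^{d-1/2}$ for all $t>0$.
\end{proof}

\begin{lem}
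\label{lem:walls}
For every $\theta\in(0,1)$ there are $\eta\in(0,1]$ and $k_0$ such that, for every separated set $\{a_1,\dots,a_k\}$ with $k\geq k_0$,
\[
\PP\big(\text{for some }w\in\C^d,\ \Lambda_w\text{ meets every }\partial K_{a_j}\big)\leq\theta^k .
\]
\end{lem}

\begin{proof}
The balls $B_j:=B(a_j,\sqrt{2d}+1)\subset\C^d$ are disjoint. Put $I_j:=\sum_\ell\int_{B_j}|Z_\ell|^2$. Regard $(Z_\ell)_\ell$ as a Gaussian vector in the real Hilbert space $L^2(\bigcup_jB_j;\C^d)$. By \eqref{eq:cov} and the Schur test, the eigenvalues $v_i$ of its covariance satisfy $\sum_iv_i\leq Ck$ and $\max_iv_i\leq C$. For a small constant $t>0$,
\[
\EE\exp\Big(t\sum_jI_j\Big)=\prod_i(1-2tv_i)^{-1/2}\leq e^{Ck}.
\]
Hence there is $L=L(\theta)$ with $\PP(\sum_jI_j>Lk)\leq(\theta/2)^k$. Outside this event there is a set $J$ of $n:=\lceil k/2\rceil$ indices with $I_j\leq2L$ for all $j\in J$.

Fix $J$. Let $\cE_J$ be the event that $I_j\leq2L$ for all $j\in J$, and that there are $w$ and points $z_j^0\in\Lambda_w\cap\partial K_{a_j}$, $j\in J$. From now on constants may depend on $L$, but not on $\eta$, $k$ or the $a_j$. Put $b_j:=\|\im a_j\|$ and $b:=\min_{j\in J}b_j$. We write $P_j$ for a deterministic quantity of the form $Ce^{Cb_j}$, which may change from line to line. For $z,z'\in B_j$ we have
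\[
s_\ell(z)\leq P_js_\ell(z'),\qquad e^{2\kappa b_j^2}\leq s_\ell(a_j)\leq e^{Cb_j^2}.
\]

Suppose that $\cE_J$ occurs. Cauchy's estimates give
\[
\sup_{K_{a_j}}\big(|f_\ell|+\|\nabla f_\ell\|\big)\leq P_js_\ell(a_j)\qquad(j\in J).
\]
Since $z_j^0\in\Lambda_w$, we have $\|w\|\leq2\|f(z_j^0)\|+C$ for each $j\in J$. Consequently $\|w\|+1\leq e^{C(1+b^2)}$ and $\log^2(e+\|w\|)\leq P_j$. Set $\epsilon_j:=\eta e^{-2\kappa b_j^2}\leq1$, so that $\eta\leq\epsilon_js_\ell(a_j)$. If $\|w'-w\|\leq\eta$, and $z_j\in\partial K_{a_j}$ satisfies $\|z_j-z_j^0\|\leq\epsilon_j$ for each $j\in J$, then the triangle inequality yields
\begin{equation}
\label{eq:thick}
\|w'\|\leq e^{C(1+b^2)},\qquad|f_\ell(z_j)-w'_\ell|\leq\epsilon_jP_js_\ell(z_j)\quad(j\in J,\ 1\leq\ell\leq d).
\end{equation}

Consider the random set of all $(w',(z_j))\in\C^d\times\prod_{j\in J}\partial K_{a_j}$ that satisfy \eqref{eq:thick}. We have shown that on $\cE_J$ its measure is at least $c\eta^{2d}\prod_{j\in J}c\,\epsilon_j^{2d-1}$. By Lemma~\ref{lem:smallball}, \eqref{eq:integrable} and Fubini's theorem, its expected measure is at most $e^{C(1+b^2)}\prod_{j\in J}P_j\epsilon_j^{2d-1/2}$. Since $P_j\epsilon_j^{1/2}\leq C\eta^{1/2}e^{-\kappa b_j^2/2}$, Markov's inequality gives
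\[
\PP(\cE_J)\leq\eta^{-2d}e^{C(1+b^2)}(C\eta^{1/2})^ne^{-n\kappa b^2/2}\leq C\eta^{-2d}(C\eta^{1/2})^n ,
\]
provided that $n$ exceeds a constant. Choose $\eta$ with $C\eta^{1/2}\leq(\theta/4)^2$. There are at most $2^k$ sets $J$, so the probability in the lemma is at most $(1+C\eta^{-2d})(\theta/2)^k$. This is at most $\theta^k$ for large $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expanding}]
Make $\LL$ a graph by joining distinct points at $d_*$-distance at most $3\Delta$. Its degrees are bounded by some $q$. By traversing a spanning tree, one sees that at most $q^{2k}$ connected sets of $k$ vertices contain a given vertex. Take $\eta$ and $k_0$ from Lemma~\ref{lem:walls} with $\theta=1/(eq^2)$.

Call a finite subset of $\LL$ \emph{bad} if it is connected and separated, and a single $\Lambda_w$ meets $\partial K_a$ for all its points $a$. For $k\geq k_0$, a given vertex lies in a bad set of $k$ points with probability at most $e^{-k}$. For an integer $k_1\geq k_0$ put
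\[
k(a):=k_1+\lceil(2d+1)\log(e+\|a\|)\rceil .
\]
Then $\sum_{a\in\LL}e^{-k(a)}\leq Ce^{-k_1}$. So almost surely there is a $k_1$ for which no $a$ lies in a bad set of $k(a)$ points. Fix such an $f$ and $k_1$.

Let $\Gamma\subset\Lambda_w$ be connected with $\diam\Gamma>\sqrt{2d}$, and let $z\in\Gamma\cap K_a$. Let $S$ be the set of centers of the cubes that meet $\Gamma$. Since $\Gamma$ is connected and fits in no cube, it meets the boundary of each of them. Moreover $S$ is connected by steps of length at most $\sqrt{2d}$. Let $S'$ be a maximal separated subset of $S$ that contains $a$. Every point of $S$ is within $d_*$-distance $\Delta$ of $S'$, so $S'$ is connected in our graph. It has fewer than $k(a)$ points, since otherwise it would contain a bad set of $k(a)$ points through $a$. Hence $\Gamma$ lies in the union of the balls of radius $3\Delta k(a)$ about $a$ and $\bar a$. Being connected, it has diameter at most $12\Delta k(a)$. Thus there is $m_0<\infty$ such that
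\begin{equation}
\label{eq:logdiam}
\diam\Gamma\leq m_0\log(e+\|z\|)\quad\text{for all }w,\text{ all connected }\Gamma\subset\Lambda_w\text{ and all }z\in\Gamma .
\end{equation}

Let $\rho$ be the length metric with line element $\|dz\|/(m\log(e+\|z\|))$, where $m$ is to be chosen. On the Euclidean ball of radius $m_0\log(e+\|z\|)$ about $z$ we have $\log(e+\|\cdot\|)\geq c_1\log(e+\|z\|)$, with $c_1>0$ depending only on $m_0$. Take $m=2m_0/c_1$. By \eqref{eq:logdiam}, every Euclidean ball $B(w,\eta\log^2(e+\|w\|))$ is then admissible for $f$. This gives \textbf{E1}.

Along a path $u$ that starts at $w$ and is parametrized by $\rho$-length, the ratio $t=\|u-w\|/\log(e+\|w\|)$ satisfies $t'\leq m(1+t)$. So closed $\rho$-balls are compact, and the one of radius $4$ about $w$ lies in $B(w,e^{5m}\log(e+\|w\|))$. For large $\|w\|$ this is contained in the admissible ball above, which gives \textbf{E2}.
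\end{proof}

\section{Concluding Remarks}

For the squared exponential kernel, the guarantee of \cite{BGHKMV} needs neither restarts nor chaotic dynamics. One orbit, in any dimension, gives arbitrarily thin enclosures of the whole map.

The result has two limitations. First, the proof gives no bound on $n_0$. By Theorem~\ref{thm:main}(a) the confidence level does not depend on knowing $n_0$, but it would be useful to relate $n_0$ to the attractor that the orbit approaches. Second, the observations are exact, as they are in the analysis of \cite{BGHKMV}. Information about unvisited regions comes from analytic continuation, which is ill-conditioned, and we make no claim for a fixed level of measurement noise.

We also leave open whether Theorem~\ref{thm:unique} holds for each deterministic initial point, and whether Theorem~\ref{thm:main} holds when the length scales are fitted to the orbit by maximum likelihood.

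\end{document}
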